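# On the Exact Load of Decentralized Coded Caching with Random Linear Mixing of Many Files

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $m$-LinP placement of Ma and Tuninetti, each of $K$ users independently caches random linear combinations of $m$ files at a time. We ask where this hierarchy of placements ends as $m$ grows. Over any fixed finite field, and with arbitrary nonlinear delivery allowed, we show that the worst-case load at memory ratio $\gamma$ converges, as $m\to\infty$, to an explicit function $\Lambda_K(\gamma)$. This function is also an upper bound for every $m$ and every library size. It equals $K(1-\gamma)$ when $K\gamma(1-\gamma)\ge1$. Elsewhere it is a staircase, with infinitely many steps if $K\ge4$. On the staircase, for scalar linear function demands and a large enough library, it is the exact load for every $m$. The converse rests on a Brascamp–Lieb inequality for dense sets in which only subspaces of low dimension have to be tested.

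## I. Introduction

Coded caching [2] uses the memories of the users to make one transmission useful to many of them. The gain does not require coordination. If each user stores an independent random fraction $\gamma$ of the library, the load is at most $(1-\gamma)/\gamma$ for any number of users [3]. The exact load of this uncoded placement was found in [4], and it is within a factor of about two of the optimum [5]. Precoding each file with an MDS code lowers it for a given number of users [6], [7].

Ma and Tuninetti [1] proposed a hierarchy of random linear placements, with demands that are scalar linear functions of the files [8]. At level $m$, called $m$-LinP, every cached symbol mixes $m$ files. They studied $m=1$, where their bounds meet for up to three users and at the two ends of the memory range. They left the higher levels open.

Once linear caches are fixed, delivery is a linear computation broadcast problem. Yao and Jafar solved this problem for three users [9]. For many users, they solved it for generic coefficients in a field whose extension degree tends to infinity [10]. For the dimensions that arise in caching, their interference alignment scheme has load below $1/\gamma$. That scheme does not apply to the model of [1], where the field is fixed and the files grow.

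### A. Contributions

We ask whether the load of $m$-LinP has a limit as more files are mixed, and how large the load can be over the whole hierarchy. Both questions have the same answer $\Lambda_K(\gamma)$, shown in Table I.

- A linear scheme achieves $\Lambda_K(\gamma)$ for every $m$ and every library size (Theorem 1).
- As $m\to\infty$, no delivery scheme does better, for any $K$, $\gamma$ and fixed field, even for single-file demands (Theorem 2).
- If $K\gamma(1-\gamma)<1$, the library is large, and linear function demands are allowed, the load equals $\Lambda_K(\gamma)$ for every $m$ (Theorem 3).

The main difficulty is the converse against nonlinear delivery. Bounds that hold for all placements cannot exceed $(1-\gamma)/\gamma$, whereas the answer grows linearly in $K$. We prove the required inequality in Theorem 4.

### B. Paper Outline

Section II gives the model. Sections III and IV state the achievability and converse results, and Sections V and VI prove them. Sections VII and VIII prove Theorem 4. Section IX concludes.

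### C. Notation Convention

- We write $[a]=\{1,\dots,a\}$.
- The field size $q$ is a power of the prime $p$. Logarithms and entropies are to base $p$.
- A statement holds a.a.s. if its probability tends to one as the file length $B\to\infty$, with all other parameters fixed.
- $U^\perp$ is the annihilator of the subspace $U$ in the dual space.
- On a finite space, $\mu$ is the uniform probability measure. Averages and norms of functions are taken with respect to $\mu$.

## II. Problem Formulation

We use the model of [1].

- A server holds a library $F=(F_1,\dots,F_N)$, uniform on $G=(\mathbb F_q^B)^N$. Let $V$ be the space of linear forms on $G$. Let $V_{\mathcal M}$ consist of the forms that involve only the files in $\mathcal M\subseteq[N]$.
- **Placement phase.** Fix $m\in[N]$ and $\gamma\in[0,1]$. For each $m$-subset $\mathcal M$, user $k$ draws $\ell=\lfloor\gamma NB/\binom Nm\rfloor$ uniform forms from $V_{\mathcal M}$. All draws are independent. These forms are the columns of $\mathbf E_k$, their span is $E_k$, and the user stores $\mathbf E_k^TF$.
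- **Delivery phase.** User $k\in[K]$ demands $\sum_nd_{k,n}F_n$, where $d_{k,n}\in\mathbb F_q$. The matrices and demands are known to all. The server broadcasts an arbitrary function of $F$ with at most $q^{\mathsf RB}$ values.
- **Decoding.** With probability at least $1-\epsilon_0$, all users must recover their demands from the broadcast and their caches. Our results hold for every fixed $\epsilon_0\in[0,1)$.
- **Performance.** Let $\mathsf R^\star$ be the least load $\mathsf R$ that suffices for all demands. The expected worst-case load is
$$\Delta^{(m)}_{K,N}(\gamma)=\limsup_{B\to\infty}\mathbb E\,\mathsf R^\star(\mathbf E_1,\dots,\mathbf E_K).\tag{1}$$

To describe the answer, let $a_0=0$ and $a_{j+1}=K/(K-a_j)$. For $K\le3$ the sequence stops when it reaches $K$. For $K\ge4$ it increases to the smaller root of $x(K-x)=K$. Define
$$\Sigma_K=\{a_j\}_j\ \cup\ \{x:x(K-x)\ge K\}\ \cup\ \{K-a_j\}_j,\tag{2}$$
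$$\Lambda_K(\gamma)=\min\{x\in\Sigma_K:\ x\ge K(1-\gamma)\}.\tag{3}$$
The set $\Sigma_K$ is closed, so $\Lambda_K$ is right-continuous. It is invariant under $x\mapsto K-x$, and its nonzero part is invariant under $x\mapsto K/x$.

**Remark 1.** By [11], $\Sigma_K$ is the set of $x$ for which $xI$ is a sum of $K$ orthogonal projections. We do not use this fact. Infinite staircases also occur in MIMO interference channels [12].

## III. Achievability with $m$-LinP Placement

### A. Preliminary Results

A *system* is a finite vector space $V$ with subspaces $E_1,\dots,E_K$. For a subspace $U\subseteq V$, let
$$\deg U=\sum_k\dim(U\cap E_k).$$
The *slope* of $U\ne0$ is $\deg U/\dim U$. The system is *$(c,L)$-sparse* if $\deg U\le c\dim U$ whenever $\dim U\le L$. This is a subspace design condition [13].

The system is *semistable of slope $x$* if $V$ has slope $x$ and no subspace has larger slope. In that case, considering $\ker Y$ shows that every linear map $Y$ on $V$ satisfies
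$$\sum_k\dim Y(E_k)\ge x\,\mathrm{rk}\,Y.\tag{4}$$

**Lemma 1.** Over every finite field, the following hold.

(a) The slope of a semistable system lies in $\Sigma_K$.

(b) Each $a_j$, each $K-a_j$, and each rational $x$ with $x(K-x)>K$ is the slope of a semistable system whose $K$ subspaces have equal dimension. These slopes are dense in $\Sigma_K$.

(c) For $\gamma<1$, a $(1/(1-\gamma),L)$-sparse system is $(K/\Lambda_K(\gamma),L)$-sparse.

This is a finite-field form of [11], based on the reflections of [14]. We include a proof in Section V.

### B. Example for $K=4$

Let $\gamma>1/4$, so that the four caches together a.a.s. span $V$. If $u_k$ is a symbol wanted by user $k$, we can write $\sum_ku_k=\sum_kz_k$, where user $k$ knows $z_k$. The four differences $u_k-z_k$ sum to zero, so the server sends only three of them.

With more memory, blocks of demanded symbols satisfy more relations. Here $a_j=2j/(j+1)$, and the load falls to $3,\frac83,\frac52,\frac{12}5,\dots$ at $\gamma=\frac14,\frac13,\frac38,\frac25,\dots$

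### C. General Achievability

**Theorem 1.** For all $q,K,N,\gamma$ and $m\in[N]$, we have $\Delta^{(m)}_{K,N}(\gamma)\le\Lambda_K(\gamma)$. The delivery is linear and has zero error.

**Table I.** The load $\Lambda_K$ and where it is exact.

| Memory ratio $\gamma$ | $\Lambda_K(\gamma)$ | Matches the converse |
|---|---|---|
| $[a_j/K,\ a_{j+1}/K)$ | $K-a_j$ | for every $m$, if $N$ is large |
| $K\gamma(1-\gamma)\ge1$ | $K(1-\gamma)$ | in the limit $m\to\infty$ |
| $[1-a_{j+1}/K,\ 1-a_j/K)$ | $a_{j+1}$ | for every $m$, if $N$ is large |

## IV. Converse with $m$-LinP Placement

**Theorem 2.** For all $q,K,\gamma$ and $\epsilon>0$, there is $m_0$ such that
$$\Delta^{(m)}_{K,N}(\gamma)\ge\Lambda_K(\gamma)-\epsilon\qquad\text{whenever }N\ge m\ge m_0.$$
The bound holds already when the users demand $K$ distinct files.

**Theorem 3.** Let $N\ge K$ and $\nu=1/\lfloor N/K\rfloor$. If $\gamma+\nu<1$ and $\Lambda_K(\gamma+\nu)=\Lambda_K(\gamma)$, then, for linear function demands,
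$$\Delta^{(m)}_{K,N}(\gamma)=\Lambda_K(\gamma)\qquad\text{for every }m\in[N].$$

By Theorems 1 and 2, $\Lambda_K(\gamma)$ is the limit of the load as $m\to\infty$, uniformly in $N\ge m$. It is also the supremum of the load over $N$ and $m$.

If $\gamma<1$ and $K\gamma(1-\gamma)<1$, the hypothesis of Theorem 3 holds for all large $N$. For $K\le4$, the load therefore tends to $\Lambda_K(\gamma)$ as $N\to\infty$, for every $m$ and $\gamma$. The boundary point $K=4$, $\gamma=1/2$ follows from monotonicity in $\gamma$ and right-continuity.

**Remark 2.** For $K\le3$, the steps of $\Lambda_K$ agree with the generic loads in [10, Theorem 1]. For many users the two models differ. At $K=20$ and $\gamma=1/2$, our limit is $10$, the large-field load of [10] is below $2$, and uncoded placement has load below $1$.

**Remark 3.** For $m=1$, the loads in [1, Table I] should be read as results for single-file demands. The decoding step there uses $\gamma B$ cached symbols of the demand. When the files are coded with independent matrices, a cache a.a.s. holds no symbol of a sum of more than $1/(1-\gamma)$ files.

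We now state the tools for the converse. Let $(V;E_1,\dots,E_K)$ be a system over $\mathbb F_p$, let $G=V^*$, and let $c\ge1$. Christ [15, Theorem 1.1] showed that Brascamp–Lieb inequalities on finite abelian groups are extremized by subgroups. In our notation, if the system is $(c,\infty)$-sparse and each $f_k\ge0$ is constant on cosets of $E_k^\perp$, then
$$\mathbb E\prod_kf_k^{1/c}\le\prod_k(\mathbb Ef_k)^{1/c}.\tag{5}$$

This suffices for Theorem 3. It cannot give Theorem 2, because the whole space $V$ has slope about $K\gamma$, which limits the resulting bound to $1/\gamma$. The next theorem shows that large subspaces may be ignored.

**Theorem 4.** For all $p,K$, $c\ge1$ and $\epsilon>0$, there is $C$ with the following property. If $r\ge C$, the system is $(c,Cr)$-sparse, and $A\subseteq G$ has $\mu(A)\ge p^{-r}$, then
$$\prod_k\mu(A+E_k^\perp)\ge p^{-(c+\epsilon)r}.$$

The exponent $c$ cannot be improved when a subspace $U$ of dimension $r$ has slope $c$, as $A=U^\perp$ shows.

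Two earlier results are related. Subspace designs were combined with Brascamp–Lieb inequalities in [16], for lists that span a small subspace. The polynomial Freiman–Ruzsa theorem was used in [17] to obtain condensers for general sources from dimension expanders. Theorem 4 treats arbitrary dense sets and keeps the exponent of the subspace condition.

## V. Proof of Achievability in Theorem 1

### A. Proof of Lemma 1

Let $\mathcal S\subseteq[0,K]$ be the set of slopes of semistable systems. It contains $0$ and $1$. It avoids $(0,1)$, since a nonzero $E_k$ has slope at least $1$.

Take a semistable system of slope $x$. By (4), the dual system $(V^*;E_k^\perp)$ is semistable of slope $K-x$.

If $x>1$, let $R=\ker(\bigoplus_kE_k\to V)$, with the subspaces $\ker\mathrm{pr}_k$. The $E_k$ span $V$ by (4), so $\dim R=(x-1)\dim V$. For $W\subseteq R$, put $W_k=\mathrm{pr}_kW$. Then
$$\dim W\le\sum_k\dim W_k-\dim\sum_kW_k\le(1-1/x)\sum_k\dim W_k.$$
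Hence $W$ has slope at most $K-x/(x-1)$. Equality holds for $W=R$, because $\sum_k\dim W_k\le x\dim V$.

Thus $\mathcal S$ is invariant under the involution $x\mapsto K-x$, and $\mathcal S\cap(1,\infty)$ under the involution $x\mapsto x/(x-1)$. For $x<K-1$, it follows that $x\in\mathcal S$ if and only if $\psi(x)=\frac{K-x}{K-x-1}\in\mathcal S$. The map $\psi$ is increasing, sends $(-\infty,0)$ onto $(a_1,a_2)$, and sends $a_j$ to $a_{j+2}$. So $\mathcal S$ contains every $a_j$ and nothing strictly between consecutive ones. With the symmetry $x\mapsto K-x$, this proves (a) and realizes the discrete slopes.

Now let $x=K\beta$ be rational with $K\beta(1-\beta)>1$. Draw independent uniform subspaces $E_k\subseteq\mathbb F_q^t$ of dimension $\beta t$. There are at most $4q^{w(t-w)}$ subspaces $W$ of dimension $w$. For each of them,
$$\Pr[\dim(W\cap E_k)\ge u]\le4q^{-\varphi(u)},\qquad\varphi(u)=u\big((1-\beta)t-w+u\big).$$
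The function $\varphi$ is convex, and increasing for $u\ge\beta w$. Hence $\sum_ku_k>xw$ implies $\sum_k\varphi(u_k)\ge K\beta(1-\beta)w(t-w)$. Semistability therefore fails with probability at most
$$4^{K+1}(t+1)^K\sum_{w=1}^{t-1}q^{-(K\beta(1-\beta)-1)w(t-w)},$$
which tends to zero as $t\to\infty$.

Direct sums of semistable systems of the same slope are semistable. Summing the $K$ cyclic shifts of a system makes the dimensions equal, which completes (b).

For (c), a subspace of largest slope $x$ among those of dimension at most $L$ is itself a semistable system. If $x>0$, then $K/x\in\Sigma_K$ and $K/x\ge K(1-\gamma)$. So $K/x\ge\Lambda_K(\gamma)$. ∎

### B. Delivery Phase

Let $(\mathbb F_q^t;Q_1,\dots,Q_K)$ be semistable with $\dim Q_k=b>0$, and put $\alpha=t/b$. Its slope is $K/\alpha$. We claim that if $\alpha<K\gamma$, then a.a.s.
$$\sum_kE_k\otimes Q_k=V\otimes\mathbb F_q^t.\tag{6}$$

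If (6) fails, some nonzero linear map $Y=(Y_1,\dots,Y_N):\mathbb F_q^t\to G$ satisfies $\mathbf E_k^TY(Q_k)=0$ for all $k$. Fix the kernels of the $Y_n$, for which there are $O(1)$ choices, and let $\rho=\sum_n\mathrm{rk}\,Y_n\ge1$. At most $q^{B\rho}$ maps have these kernels.

Put $Y_{\mathcal M}=(Y_n)_{n\in\mathcal M}$. A given $Y$ satisfies the equations with probability $q^{-e}$, where, by (4),
$$e=\ell\sum_{\mathcal M}\sum_k\dim Y_{\mathcal M}(Q_k)\ \ge\ \frac{\ell K}{\alpha m}\sum_{\mathcal M}\sum_{n\in\mathcal M}\mathrm{rk}\,Y_n=\Big(\frac{K\gamma}\alpha-o(1)\Big)B\rho.$$
The union bound proves (6).

Split each demand into blocks $u_k\in\mathbb F_q^b$, and let $\mathbf Q_k$ be a basis matrix of $Q_k$. By (6),
$$\sum_k\mathbf Q_ku_k=\sum_k\mathbf Q_kz_k,$$
where $z_k$ is a linear function of the cache of user $k$. So $(u_k-z_k)_k$ lies in the kernel of $[\mathbf Q_1\cdots\mathbf Q_K]$, which has dimension $Kb-t$. The server sends its coordinates in that kernel, and user $k$ adds $z_k$. The load is $K-\alpha+o(1)$. If (6) fails, the server sends all demands directly.

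### C. Performance

Let $\alpha^*=K-\Lambda_K(\gamma)\in\Sigma_K$, so that $\alpha^*\le K\gamma$. If $\alpha^*=0$, there is nothing to prove. Otherwise $K/\alpha^*\in\Sigma_K$, and Lemma 1(b) gives a system as above with $|\alpha-\alpha^*|<\epsilon$.

The server first raises each cache to ratio $\gamma+\epsilon$ by sending further random symbols, at load $KN\epsilon+o(1)$. It then runs the scheme. Letting $\epsilon\to0$ proves Theorem 1. ∎

## VI. Proof of Converse in Theorems 2 and 3

### A. Random Caches Are Sparse

**Lemma 2.** For $0\le\gamma<\gamma'<1$, there is $\eta=\eta(K,\gamma,\gamma')>0$ with the following property. Let the columns of $\mathbf E_1,\dots,\mathbf E_K$ be indexed by disjoint sets $\mathcal J_k$ and drawn independently, with column $j$ uniform on $V_{\mathcal M_j}$. Suppose that $|\mathcal M_j|\ge m$ for all $j$, and that
$$\sum_{j\in\mathcal J_k:\ n\in\mathcal M_j}\frac1{|\mathcal M_j|}\le\gamma B\qquad\text{for all }k,n.\tag{7}$$
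Then a.a.s. every $\mathbf E_k$ has full column rank, and the column spans form a $(K/\Lambda_K(\gamma'),\eta mB)$-sparse system.

*Proof.* Call a subspace $R\subseteq\bigoplus_k\mathbb F_q^{\mathcal J_k}$ *bad* if $\dim R>\gamma'\sum_k\dim\mathrm{pr}_kR$. A dependence among the columns of one $\mathbf E_k$ gives a bad line. If there is no such dependence and $\deg U>\dim U/(1-\gamma')$, then the relations among the spaces $U\cap E_k$ form a bad subspace, since their dimension is at least $\deg U-\dim U$.

By Lemma 1(c), it suffices to show that a.a.s. $\ker[\mathbf E_1\cdots\mathbf E_K]$ contains no inclusion-minimal bad subspace of dimension $t\le K\eta mB$.

Choose a basis of such an $R$. Coordinate $j$ then defines a vector $v_j\in R^*=\mathbb F_q^t$. Put
$$Q_k=\mathrm{span}\{v_j:j\in\mathcal J_k\},\qquad W_n=\mathrm{span}\{v_j:n\in\mathcal M_j\},\qquad w=\sum_n\dim W_n.$$
For nonzero $W\subseteq R^*$, the proper subspace $W^\perp$ of $R$ is not bad. Subtracting this condition from the one for $R$ gives
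$$\gamma'\sum_k\dim(Q_k\cap W)\le\dim W.\tag{8}$$

Each of the $B$ rows belonging to file $n$ annihilates $R$ with probability $q^{-\dim W_n}$. So $R$ lies in the kernel with probability $q^{-Bw}$.

We count the families $(v_j)$ with given $t$ and $w$. Order the columns. For $n\in\mathcal M_j$, call the pair $(j,n)$ *new* if $v_j$ is outside the span of the earlier $v_{j'}$ with $n\in\mathcal M_{j'}$. There are exactly $w$ new pairs. Also $w\ge mt$, since $t$ of the vectors are outside the span of all their predecessors.

First specify the new pairs, the spaces $Q_k$, and the numbers $w_{kn}=\dim(Q_k\cap W_n)$. This can be done in at most $O(B)^w\,q^{Kt^2}\,2^{Kw}$ ways. Choose $\beta\in(0,1)$ and $\kappa>0$ with $\gamma/((1-\beta)\gamma')=1-3\kappa$, and specify the vectors in order.

- At most $w/(\beta m)$ columns have more than $\beta|\mathcal M_j|$ new pairs. Each of them has at most $q^t$ choices.
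- For any other $j\in\mathcal J_k$, every pair $(j,n)$ that is not new confines $v_j$ to a known space of dimension at most $w_{kn}$. The smallest of these dimensions is at most $\sum_{n\in\mathcal M_j}w_{kn}/((1-\beta)|\mathcal M_j|)$.

By (7) and (8), the columns of the second kind have at most $q^{(1-3\kappa)Bw}$ choices in total. Since $t\le w/m$, the base-$q$ logarithm of the number of families is at most
$$w\big[O(\log B)+(K+1/\beta)\,t/m+(1-3\kappa)B\big].$$
Choose $\eta$ with $(K+1/\beta)K\eta\le\kappa$. For large $B$, the failure probability is at most $\sum_{w\ge1}w\,q^{-\kappa Bw}$, which tends to zero. ∎

### B. From a Code to a Dense Set

Let $E_k'$ be the span of $E_k$ and the $B$ forms demanded by user $k$. Suppose that $\dim E_k'=\dim E_k+B$.

Given a code of load $\mathsf R$, take a largest set $A$ of libraries on which the broadcast is constant and all users decode correctly. On $A$, each demand is a function of the corresponding cache. Therefore
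$$\mu(A)\ge(1-\epsilon_0)q^{-\mathsf RB},\qquad\mu\big(A+(E_k')^\perp\big)\le q^{-B}.\tag{9}$$

We regard $V$ as the $\mathbb F_p$-dual of $G$ through the trace, which leaves annihilators unchanged.

A $(c,L)$-sparse system over $\mathbb F_q$ is also $(c,L)$-sparse over $\mathbb F_p$. To see this, let $U$ have $\mathbb F_p$-dimension at most $L$, and maximize $\deg W-c\dim W$ over the $\mathbb F_p$-subspaces $W$ of $\mathbb F_qU$. This function is supermodular, so there is a unique largest maximizer. That maximizer is invariant under $\mathbb F_q^*$, hence is an $\mathbb F_q$-subspace. The maximum is therefore zero.

### C. Proof of Theorem 2

Assume $\gamma<1$. Choose $\gamma<\gamma''<\gamma'<1$ with $\Lambda_K(\gamma')\ge\Lambda_K(\gamma)-\epsilon/2$, and put $c=K/\Lambda_K(\gamma')\ge1$. Let user $k$ demand $F_k$.

Delete the rows of the $K$ demanded files, and denote images in $V/V_{[K]}$ by a bar. Each column still involves at least $m-K$ files. For large $m$, condition (7) holds with $\gamma''\ge\gamma m/(m-K)$ in place of $\gamma$. By Lemma 2, a.a.s. $E_k\cap V_{[K]}=0$ and the system $(\bar E_k)$ is $(c,L)$-sparse, where $L=\eta(m-K)B$. The constant $\eta$ depends on neither $m$ nor $N$.

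In particular $E_k'\cap V_{[K]}=V_{\{k\}}$. Hence, for $\dim U\le L$,
$$\sum_k\dim(U\cap E_k')\le\sum_k\dim(U\cap V_{\{k\}})+c\dim\bar U\le\dim(U\cap V_{[K]})+c\dim\bar U\le c\dim U.$$
So $(E_k')$ is also $(c,L)$-sparse.

Choose $\epsilon'>0$ with $\mathsf R:=K/(c+2\epsilon')\ge\Lambda_K(\gamma)-\epsilon$. Let $C$ be given by Theorem 4 for $\epsilon'$, and take $m$ so large that $\eta(m-K)>C\mathsf R\log q$.

If a code of load $\mathsf R$ exists, apply Theorem 4 to (9) with $r=\mathsf RB\log q-\log(1-\epsilon_0)$. This gives $KB\log q\le(c+\epsilon')r$, which is false for large $B$. ∎

### D. Proof of Theorem 3

Put $c=K/\Lambda_K(\gamma)$. By hypothesis, $K(1-\gamma-\nu)$ lies in an open gap of $\Sigma_K$ whose upper end is $\Lambda_K(\gamma)$. So we can choose $\gamma'\in(\gamma+\nu,1)$ with $\Lambda_K(\gamma')=\Lambda_K(\gamma)$.

Take disjoint sets $\mathcal G_k$ of $\lfloor N/K\rfloor$ files, and let user $k$ demand $\sum_{n\in\mathcal G_k}F_n$. Apply an independent uniform change of basis to each file. The caches keep their law and are independent of these changes. The demand of user $k$ becomes $B$ uniform columns in $V_{\mathcal G_k}$, conditioned on all square blocks being invertible. The conditioning event, over all users, has probability at least $4^{-N}$.

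Lemma 2, with $\gamma+\nu$ in (7) and minimum support size $1$, now shows that a.a.s. $\dim E_k'=\dim E_k+B$ and $(E_k')$ is $(c,\eta B)$-sparse.

We show that $(E_k')$ is then $(c,\infty)$-sparse. This is clear if $c=K$. Otherwise $c$ is the lower end of a gap $(c,c_1)$ of $\Sigma_K$, and $c_1(K-c_1)<K$. By Lemma 1(b), fix a semistable system $(Q;Q_k)$ of slope $c_1$ and dimension $t$, with $\dim Q_k=c_1t/K$.

If some subspace has slope above $c$, then by Lemma 1(a) some $U$ has slope at least $c_1$. The linear maps $Q\to U$ that send each $Q_k$ into $E_k'$ form a space of dimension at least
$$t\dim U\,\big(1-c_1(K-c_1)/K\big)>0.$$
By (4), the image of a nonzero such map has slope at least $c_1$. Its dimension is at most $t$, which contradicts sparsity for large $B$.

Applying (5) to the indicators of the sets $A+(E_k')^\perp$ gives $\mu(A)\le q^{-KB/c}$. By (9), $\mathsf R\ge\Lambda_K(\gamma)-o(1)$. Theorem 1 gives the reverse inequality. ∎

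## VII. Proof of Theorem 4

From now on all spaces are over $\mathbb F_p$, and we no longer refer to the caching system.

A *source* $\mathsf Y=(Y\mid T)$ on $G$ is a pair of finitely supported random variables with $Y\in G$. We omit $T$ when it is constant. The *deficiency* of the source is
$$D(\mathsf Y)=\dim G-H(Y\mid T).$$
For a linear surjection $\pi$ defined on $G$, the *image* is $\pi\mathsf Y=(\pi Y\mid T)$. The *fibre* $\mathsf Y_\pi$ is $(Y\mid\pi Y,T)$, translated to be a source on $\ker\pi$. Then
$$D(\mathsf Y)=D(\pi\mathsf Y)+D(\mathsf Y_\pi).\tag{10}$$

The following lemma is proved in Section VIII.

**Lemma 3.** For all $p$ and $\epsilon>0$, there is $C$ with the following property. If $r>0$ and $Y,Y'$ are i.i.d. with $D(Y)\le r$, then some $\pi$ of rank at most $Cr$ satisfies $D((Y-Y')_\pi)\le\epsilon r$.

For $U\subseteq V$, let $P_Uf(y)=\mathbb E_{h\in U^\perp}f(y+h)$. These operators satisfy $P_UP_W=P_{U\cap W}$.

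### A. An Extremal Counterexample

Consider sequences of $(c_i,L_i)$-sparse systems and sets $A_i$ with $\mu(A_i)\ge p^{-r_i}$, where
$$1\le c_i\to c,\qquad r_i\to\infty,\qquad L_i/r_i\to\infty.$$
We usually omit the index $i$. Let $c^*\le K$ be the supremum, over all such sequences, of
$$\limsup\ -\frac1r\sum_k\log\mu(A+E_k^\perp).$$
If the theorem fails, then $c^*>c$. We assume this and derive a contradiction. By diagonalization, fix a sequence along which this expression converges to $c^*$.

Take any sequence of $(c+o(1),L')$-sparse systems $(E_k')$ with $L'/r\to\infty$. By the definition of $c^*$,
$$\mu(A')^{c^*}\le p^{o(r)}\prod_k\mu\big(A'+(E_k')^\perp\big)\qquad\text{uniformly for }\mu(A')\ge p^{-2r}.\tag{11}$$
To see this, choose the worst $A'$ for each $i$ and use the parameter $r'=\max(\sqrt r,-\log\mu(A'))$.

For the fixed sequence, put $\alpha=\mu(A)$ and $\alpha_k=\mu(A+E_k^\perp)$. Repeatedly delete from $A$ all points in any coset of any $E_k^\perp$ in which the remaining density is below $\alpha/(2K\alpha_k)$. The deleted measure is at most $\alpha/2$.

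Call the remaining set $A_0$, and put $f=1_{A_0}/\alpha$ and $S_k=A_0+E_k^\perp$. Then
$$\tfrac12\le\mathbb Ef\le1,\qquad1_{S_k}\le2K\alpha_kP_{E_k}f,\qquad\prod_k\alpha_k\le p^{o(r)}\alpha^{c^*}.\tag{12}$$

### B. No Density Increment in Small Codimension

Let $\dim U=o(L)$. We first enlarge $U$ so that the quotient system is sparse, as in the closure operation of [18]. Put $\theta=\sqrt{(1+\dim U)/L}$. Let $\bar U$ maximize $\deg W-(c_i+\theta)\dim W$ over all $W\supseteq U$ with $\dim W\le L$.

Comparison with $W=U$ gives $\theta\dim\bar U\le(c_i+\theta)\dim U$, so $\dim\bar U=o(L)$. In the quotient system $V/\bar U$, the degree of $W/\bar U$ is $\deg W-\deg\bar U$. By maximality, this system is $(c_i+\theta,L-\dim\bar U)$-sparse.

Suppose that $P_{\bar U}f(y)\ge1$. In the coset $y+\bar U^\perp$, the set $A_0$ has density $\alpha P_{\bar U}f(y)\ge p^{-r}$. By (12), $S_k$ has density at most $2K\alpha_kP_{\bar U\cap E_k}f(y)$ there. Applying (11) to the quotient system, and using (12), we obtain
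$$(P_{\bar U}f)^{c^*}\le\max\Big\{1,\ p^{o(r)}\prod_kP_{\bar U\cap E_k}f\Big\}.$$

The system $(\bar U;\bar U\cap E_k)$ is $(c_i,\infty)$-sparse. Raising the last inequality to the power $s/c_i$ and applying (5) gives
$$\mathbb E(P_{\bar U}f)^{sc^*/c_i}\le1+p^{o(r)}\prod_k\big(\mathbb E(P_{\bar U\cap E_k}f)^s\big)^{1/c_i}.\tag{13}$$

Consider the statement that $\|P_Uf\|_s\le p^{o(r)}$ for every sequence $U$ with $\dim U=o(L)$. It holds for $s=1$. Fix $\lambda\in(1,c^*/c)$. Since $P_Uf=P_UP_{\bar U}f$, inequality (13) shows that the statement for $s$ implies the statement for $\lambda s$. So it holds for every fixed $s$.

Finally, $\|P_Uf\|_\infty\le p^{(\dim U)/s}\|P_Uf\|_s$. Therefore
$$\|P_Uf\|_\infty\le p^{o(r)}\qquad\text{whenever }\dim U=O(r).\tag{14}$$

### C. The Autocorrelation Has Small Moments

Let $g(h)=\mathbb E_yf(y)f(y+h)$, so that $0\le g\le p^r$. We claim that
$$\|g\|_s\le p^{o(r)}\qquad\text{for every fixed integer }s\ge1.\tag{15}$$
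We use the sifting argument of Kelley and Meka [19].

Suppose that $\|g\|_s\ge p^{2\delta r}$ along a subsequence, for some $\delta>0$. Let $\mathcal P=\{h:g(h)\ge p^{\delta r}\}$. Let $A'$ be the intersection of $s$ independent uniform translates of $A_0$. Then
$$\Pr[y,y'\in A']=\big(\alpha^2g(y-y')\big)^s.$$
Let $b(A')$ be the measure of the pairs $(y,y')\in A'\times A'$ with $y-y'\notin\mathcal P$. For large $r$,
$$\mathbb E\big[\mu(A')^2-2b(A')\big]\ge\alpha^{2s}\big(p^{2s\delta r}-2p^{s\delta r}\big)\ge\alpha^{2s}.$$
So some $A'$ has $\mu(A')\ge p^{-sr}$ and $b(A')\le\mu(A')^2/2$. If $Y,Y'$ are independent and uniform on this $A'$, then $Z=Y-Y'$ lies in $\mathcal P$ with probability at least $1/2$.

Lemma 3 gives $\pi$ of rank $O(r)$ with $D(Z_\pi)\le\delta r/4$. Let $\tilde Z$ be $Z$ plus an independent uniform element of $\ker\pi$. The relative entropy of $Z$ with respect to $\tilde Z$ is $D(Z_\pi)$. By data processing,
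$$\frac{\delta r}4\ge\frac12\log\frac1{\Pr[\tilde Z\in\mathcal P]}-1.$$
Hence $\mathbb Eg(\tilde Z)\ge p^{\delta r/2-2}$. On the other hand, with $U=(\ker\pi)^\perp$,
$$\mathbb Eg(\tilde Z)\le\|P_Ug\|_\infty\le\|P_Uf\|_\infty.$$
This contradicts (14) and proves (15).

### D. The Contradiction

The set $A_0\cap(A_0-h)$ has measure $\alpha^2g(h)$. Its sum with $E_k^\perp$ lies in $S_k\cap(S_k-h)$, which has measure at most $(2K\alpha_k)^2P_{E_k}g(h)$ by (12). Applying (11) whenever $g(h)\ge1$ gives the pointwise bound
$$g^{c^*}\le1+p^{o(r)}\prod_kP_{E_k}g.\tag{16}$$

For nonempty $I\subseteq[K]$, put $E_I=\bigcap_{k\in I}E_k$ and
$$\sigma_I=\sup_{s\ge1}\ \limsup_i\ \frac1r\log\|g\|_{L^s(E_I^\perp)}.$$
Since $\|g\|_{L^1(E_I^\perp)}=\|P_{E_I}f\|_2^2\ge1/4$, we have $\sigma_I\in[0,1]$.

Because $E_I^\perp+E_k^\perp=E_{I\cup\{k\}}^\perp$, Jensen's inequality gives
$$\|P_{E_k}g\|_{L^s(E_I^\perp)}\le\|g\|_{L^s(E_{I\cup\{k\}}^\perp)}.$$
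Take $L^s(E_I^\perp)$ norms in (16) and apply Hölder's inequality. This yields
$$c^*\sigma_I\le|I|\,\sigma_I+\sum_{k\notin I}\sigma_{I\cup\{k\}}.\tag{17}$$

If $|I|>c$, then $E_I=0$ for large $i$, since a line in $E_I$ would have slope at least $|I|$. In that case $\sigma_I=0$ by (15). If $|I|\le c<c^*$, then (17) gives $\sigma_I=0$ by downward induction on $|I|$.

However, $P_{E_k}f$ is supported on a set of measure at most $\alpha_k$. By the Cauchy–Schwarz inequality,
$$\|g\|_{L^1(E_k^\perp)}=\|P_{E_k}f\|_2^2\ge\frac1{4\alpha_k}.$$
Thus $\sigma_{\{k\}}=0$ forces $\alpha_k\ge p^{-o(r)}$ for every $k$. This gives $c^*=0$, a contradiction. ∎

## VIII. Proof of Lemma 3

Lemma 3 is a high-entropy counterpart of a theorem of Cohen and Zakharov [20]. As they do, we optimize a ratio of entropies. The identity (18) and the array used below are due to Gowers, Green, Manners and Tao [21], [22].

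### A. Tools

For independent copies $(Y_j,T_j)$ of a source $\mathsf Y$, write $\mathbf Y=(Y_1,\dots,Y_n)$, $\mathbf T=(T_1,\dots,T_n)$ and $S=\sum_jY_j$. Put $\mathsf Y^{*n}=(S\mid\mathbf T)$. Its deficiency is nonincreasing in $n$. The chain rule gives
$$D\big((\pi\mathsf Y)^{*n}\big)+D\big((\mathsf Y_\pi)^{*n}\big)=D(\mathsf Y^{*n})+I(S;\pi\mathbf Y\mid\pi S,\mathbf T).\tag{18}$$

Let $d[Z;Z']=H(Z-Z')-\frac12H(Z)-\frac12H(Z')$, computed for independent copies. We use two published results.

*Entropic Balog–Szemerédi–Gowers lemma* [21, Lemma A.2]. For jointly distributed $Z_1,Z_2$ and $Z_3=Z_1+Z_2$,
$$\mathbb E_{z\sim Z_3}\,d\big[(Z_1\mid Z_3=z);(Z_2\mid Z_3=z)\big]\le3I(Z_1;Z_2)+2H(Z_3)-H(Z_1)-H(Z_2).\tag{19}$$

*Entropic polynomial Freiman–Ruzsa theorem* [22, Theorem 1.3]. For any $Z,Z'$ on $G$, there is a subspace $G_0$ whose uniform variable $Z_0$ satisfies $d[Z;Z_0]\le C_p\,d[Z;Z']$, where $C_p$ depends only on $p$.

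For $\pi:G\to G/G_0$, we have $2d[Z;Z_0]=H(\pi Z)+D(Z_\pi)$. Hence
$$D(Z_\pi)\le2C_p\,d[Z;Z'],\qquad\mathrm{rk}\,\pi\le D(Z)+2C_p\,d[Z;Z'].\tag{20}$$

Call two sources *equivalent* if their random conditional laws, taken up to translation, have the same distribution. Call $(Y\mid T)$ *balanced* if it is equivalent to $(aY\mid T)$ for every $a\in\mathbb F_p^*$. Images, fibres and tuples of independent copies preserve balance.

Given scales $r=r_i>0$, call a sequence of sources *diffuse* if $D(\mathsf Y)=O(r)$ and $D(\pi\mathsf Y)=o(r)$ for every sequence $\pi$ of rank $O(r)$. The underlying spaces may vary along the sequence.

Let $\theta_n\in[0,1]$ be the supremum of $\limsup D(\mathsf Y^{*n})/r$ over all scales and all balanced diffuse sequences with $D(\mathsf Y)=r$. By passing to subsequences, every balanced diffuse sequence satisfies
$$D(\mathsf Y^{*n})\le\theta_nD(\mathsf Y)+o(r).\tag{21}$$
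We will show that $\theta_2=0$.

### B. Extremal Sequences

Fix $n\ge2$ and suppose that $\theta=\theta_n>0$. By diagonalization there is an *extremal* sequence, that is, a balanced diffuse one with $D(\mathsf Y)=r$ and $D(\mathsf Y^{*n})=\theta r+o(r)$.

Let $\mathsf S=\mathsf Y^{*n}$ and $\mathsf F=(\mathbf Y\mid S,\mathbf T)$ be the image and fibre of $(\mathbf Y\mid\mathbf T)$ under the sum map. Then $D(\mathsf S)+D(\mathsf F)=nr$. The source $\mathsf S$ is diffuse because $D(\pi\mathsf S)\le D(\pi\mathsf Y)$.

We show that $\mathsf F$ is diffuse too. Let $\pi$ have rank $O(r)$ on $G$. The source $\mathsf Y_\pi$ is diffuse, since any $\pi'$ on $\ker\pi$ extends to $G$ and $D(\pi'\mathsf Y_\pi)\le D((\pi,\pi')\mathsf Y)$. By (21), the left side of (18) is at most $\theta r+o(r)$. So the mutual information in (18) is $o(r)$, and
$$H(\pi\mathbf Y\mid S,\mathbf T)\ge H(\pi\mathbf Y\mid\pi S,\mathbf T)-o(r)\ge(n-1)\,\mathrm{rk}\,\pi-o(r).$$
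Thus the image of $\mathsf F$ under $(\pi,\dots,\pi)$ has deficiency $o(r)$. Every map of rank $O(r)$ on the sum-zero subspace of $G^n$ factors through a map of this form. So $\mathsf F$ is diffuse.

Now take an $n\times n$ array of independent copies $(Y_{ab},T_{ab})$. Let $W$ be the total sum and let $T$ collect all the $T_{ab}$. Applying (18) to $(\mathbf Y\mid\mathbf T)$ and the sum map gives
$$D(\mathsf S^{*n})+D(\mathsf F^{*n})=nD(\mathsf S)+I(\text{row sums};\text{column sums}\mid W,T).$$
By (21), the left side is at most $n\theta r+o(r)$, while $nD(\mathsf S)=n\theta r+o(r)$. Therefore
$$I(\text{row sums};\text{column sums}\mid W,T)=o(r),\tag{22}$$
and (21) holds with equality for $\mathsf S$.

So $\mathsf S$ is again extremal, at scale $D(\mathsf S)$. Iterating gives $D(\mathsf Y^{*n^j})=\theta^jr+o(r)$ for each fixed $j$. Hence
$$\liminf D(\mathsf Y^{*l})/r>0\qquad\text{for every fixed }l.\tag{23}$$
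In particular, $\theta_2>0$ implies $\theta_p>0$.

### C. Proof That $\theta_p=0$

Suppose that $\theta_p>0$. Take the array above with $n=p$ and indices $a,b\in\mathbb F_p$. Put
$$Z_1=\sum_{a,b}aY_{ab},\qquad Z_2=\sum_{a,b}bY_{ab},\qquad Z_3=Z_1+Z_2.$$
Here $Z_1$ is a function of the row sums and $Z_2$ is a function of the column sums. Invertible linear changes of the index $(a,b)$ preserve the law of the array. Hence the three entropies $H(Z_u\mid W,T)$ are equal, and by (22),
$$I(Z_u;Z_v\mid W,T)=o(r)\qquad\text{for }u\ne v.$$

Let $\tau$ range over the values of $(Z_3,W,T)$. By (19),
$$\mathbb E_\tau\,d[(Z_1\mid\tau);(Z_2\mid\tau)]=o(r).$$
Write $X^\tau=(Z_1\mid\tau)$. By (20), there are maps $\pi_\tau$ with
$$\mathbb E_\tau D\big(X^\tau_{\pi_\tau}\big)=o(r),\qquad\mathbb E_\tau\,\mathrm{rk}\,\pi_\tau=O(r).\tag{24}$$

The source $\mathsf Z=(Z_1\mid Z_3,W,T)$ is diffuse. Indeed, $(Z_1\mid W,T)$ is an image of $(\text{row sums}\mid W,T)$, which is diffuse by Subsection B applied to the extremal sequence $\mathsf S$. Further conditioning on $Z_3$ raises the deficiency of any image by at most $I(Z_1;Z_3\mid W,T)=o(r)$.

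For independent $X^\tau$ and $X^{\tau'}$, identity (10) gives
$$D(X^\tau+X^{\tau'})\le D(\pi_\tau X^{\tau'})+D\big(X^\tau_{\pi_\tau}\big).$$
Fix a constant $J$, and use this bound when $\mathrm{rk}\,\pi_\tau\le Jr$. By (24), the remaining $\tau$ have probability $O(1/J)$. For those we use $D(X^\tau+X^{\tau'})\le D(X^{\tau'})$.

Averaging over $\tau'$ and then $\tau$, and using diffuseness, gives $D(\mathsf Z^{*2})\le o(r)+O(r/J)$. Since $J$ is arbitrary, $D(\mathsf Z^{*2})=o(r)$.

By balance, however, $(Z_1\mid T)$ is equivalent to $\mathsf Y^{*p(p-1)}$. So $D(\mathsf Z^{*2})\ge D(\mathsf Y^{*2p(p-1)})$, which contradicts (23). Hence $\theta_p=0$, and therefore $\theta_2=0$.

### D. Completion of the Proof

For each $\epsilon>0$ there is $\eta>0$ with the following property. If $D(\mathsf Y)\le r$ and two independent copies satisfy $D(Y-Y'\mid T,T')\ge\epsilon r$, then some $\pi$ of rank at most $r/\eta$ has $D(\pi\mathsf Y)\ge\eta r$.

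Otherwise, counterexamples with $\eta\to0$ would form a diffuse sequence. Replace each by $(aY\mid a,T)$, where $a$ is independent and uniform on $\mathbb F_p^*$. The new sequence is balanced and diffuse. Its twofold sum has deficiency at least $\epsilon r/(p-1)$, because the two multipliers are opposite with probability $1/(p-1)$. This contradicts (21) with $\theta_2=0$.

Now let $Y$ be as in Lemma 3, and start with $\pi=0$. While the difference of two independent copies of $Y_\pi$ has deficiency at least $\epsilon r$, apply the property above to $Y_\pi$ and adjoin the resulting map to $\pi$. Each round raises $D(\pi Y)$ by at least $\eta r$. Since $D(\pi Y)\le r$, the process stops with $\mathrm{rk}\,\pi\le r/\eta^2$. At that point,
$$D\big((Y-Y')_\pi\big)\le\dim\ker\pi-H(Y-Y'\mid\pi Y,\pi Y')<\epsilon r.\qquad∎$$

## IX. Conclusion

We determined the limit, as $m\to\infty$, and the supremum of the load of the $m$-LinP hierarchy. The result holds for every number of users, memory ratio and fixed field, under arbitrary delivery.

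Several cases remain open. The proof of Theorem 4 uses compactness and gives no explicit value of $m_0$. For bounded $m$, with $K\ge5$ and $K\gamma(1-\gamma)\ge1$, we have not shown that the load tends to $K(1-\gamma)$ as the library grows. Our results also do not settle small libraries, or 1-LinP with single-file demands.

## References

[1] Y. Ma and D. Tuninetti, "On coded caching systems with decentralized linear coding placement," arXiv preprint, Apr. 2026.

[2] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[3] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," *IEEE/ACM Trans. Netw.*, vol. 23, no. 4, 2015.

[4] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, 2018.

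[5] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," *IEEE Trans. Inf. Theory*, vol. 65, no. 1, 2019.

[6] Y.-P. Wei and S. Ulukus, "Novel decentralized coded caching through coded prefetching," in *Proc. IEEE ITW*, 2017.

[7] H. Reisizadeh, M. A. Maddah-Ali, and S. Mohajer, "Erasure coding for decentralized coded caching," in *Proc. IEEE ISIT*, 2018.

[8] K. Wan, H. Sun, M. Ji, D. Tuninetti, and G. Caire, "On the optimal load-memory tradeoff of cache-aided scalar linear function retrieval," *IEEE Trans. Inf. Theory*, vol. 67, no. 6, 2021.

[9] Y. Yao and S. A. Jafar, "The capacity of 3 user linear computation broadcast," *IEEE Trans. Inf. Theory*, vol. 70, no. 6, 2024.

[10] Y. Yao and S. A. Jafar, "On the generic capacity of K-user symmetric linear computation broadcast," *IEEE Trans. Inf. Theory*, 2024, arXiv:2209.07602.

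[11] S. A. Kruglyak, V. I. Rabanovich, and Yu. S. Samoilenko, "On sums of projections," *Funct. Anal. Appl.*, vol. 36, no. 3, 2002.

[12] C. Wang, T. Gou, and S. A. Jafar, "Subspace alignment chains and the degrees of freedom of the three-user MIMO interference channel," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[13] V. Guruswami and C. Xing, "List decoding Reed–Solomon, algebraic-geometric, and Gabidulin subcodes up to the Singleton bound," in *Proc. ACM STOC*, 2013.

[14] I. N. Bernstein, I. M. Gelfand, and V. A. Ponomarev, "Coxeter functors and Gabriel's theorem," *Russian Math. Surveys*, vol. 28, no. 2, 1973.

[15] M. Christ, "The optimal constants in Hölder–Brascamp–Lieb inequalities for discrete Abelian groups," arXiv:1307.8442, 2013.

[16] J. Brakensiek, Y. Chen, M. Dhar, and Z. Zhang, "Combinatorial bounds for list recovery via discrete Brascamp–Lieb inequalities," arXiv preprint, 2025.

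[17] X. Li and Y. Zhong, "Explicit directional affine extractors and improved hardness for linear branching programs," in *Proc. CCC*, 2024.

[18] E. Hrushovski, "A new strongly minimal set," *Ann. Pure Appl. Logic*, vol. 62, no. 2, 1993.

[19] Z. Kelley and R. Meka, "Strong bounds for 3-progressions," in *Proc. IEEE FOCS*, 2023.

[20] A. Cohen and D. Zakharov, "Moderate-doubling sets in $\mathbb F_2^n$ intersect subspaces," arXiv:2512.19884, 2025.

[21] W. T. Gowers, B. Green, F. Manners, and T. Tao, "On a conjecture of Marton," *Ann. of Math.*, vol. 201, no. 2, 2025, arXiv:2311.05762.

[22] W. T. Gowers, B. Green, F. Manners, and T. Tao, "Marton's conjecture in abelian groups with bounded torsion," arXiv:2404.02244, 2024.
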